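# On the Non-Linear Solvability of Networks and Discrete Polymatroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector linear solutions of dimension $k$ for a network correspond to representable discrete polymatroids with $\rho_{max}=k$. We ask what survives of this correspondence when both linearity and representability are dropped. The *spectrum* of a network is the set of positive values of $\rho_{max}$ for which it is discrete polymatroidal. We study zero-error codes on acyclic networks, with one finite alphabet for all messages and edges. Suppose that a network with $m$ messages is solvable over an alphabet of size $a=b^g$, where $b$ is not a perfect power. We prove that its spectrum contains every multiple of $g$ that is at least $a^{7m}$. Hence $a$ must be a perfect $d$-th power, where $d$ is the greatest common divisor of the spectrum. A threshold exponential in $m$ is unavoidable, even for binary codes. We also prove that there is no further relation. Without changing the solvable alphabets or the vector linear dimensions of a network, its spectrum can be turned into any non-empty additively closed set that contains those dimensions and obeys the perfect power condition.

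## I. Introduction and Background

Network coding [1] lets the nodes of a network combine the symbols they receive. Scalar linear codes suffice for multicast [2]. For general demands they do not: the M-network [3] has a vector linear solution but no scalar linear one, and some networks have only non-linear solutions [4].

Scalar linear solvability was characterized through representable matroids in [5] and [6]. Muralidharan and Rajan [7] extended this to vector codes by means of discrete polymatroids [8]. In their theorem the dimension of the code appears as $\rho_{max}$, the largest rank of a single element.

Rank functions give a standard way of excluding dimensions. One shows that some rank must equal, say, $3k/2$, and concludes that the dimension $k$ is even. Arguments of this kind are used for the M-network in [5], for a new network in [7, Lemma 3], and for generalizations of the M-network in [9] and [10]. Their decisive step is that ranks are integers. The entropies of a non-linear code are real numbers, so the step seems to say nothing about such codes. This paper asks: *what do the discrete polymatroids of a network, representable or not, imply about its non-linear solutions?*

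The closest earlier results concern special networks or special rank functions. For each $r$, Rasala Lehman and Lehman [11] built a network that is solvable exactly over alphabets whose size is a perfect $r$-th power. Other networks with arithmetic conditions on the alphabet appear in [12]. Matúš [13] showed that an entropy function proportional to the rank function of a connected matroid of rank at least two has the logarithm of an integer as its factor. Conclusions of this type are obtained in [14] for two-dimensional matroidal faces of the polymatroid cone, using the fact that tight Shannon inequalities hold outcome by outcome. We use the same fact, but for arbitrary networks.

The paper proves the following results.

- Every solution, linear or not, can be rounded to a discrete polymatroid (Theorem 1). It follows that the alphabet size is a perfect $d$-th power, where $d$ is the greatest common divisor of the possible values of $\rho_{max}$ (Corollary 1). Thus every divisibility condition derived from the discrete polymatroid axioms restricts all codes.
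- A network solvable over the binary alphabet need not be matroidal. Its least $\rho_{max}$ can be exponential in the number of messages, and by Theorem 1 it is at most exponential (Theorem 2).
- The perfect power condition and the theorem of [7] give the only relations between the values of $\rho_{max}$ on one side, and the solvable alphabets and vector linear dimensions on the other (Theorem 4). The representable discrete polymatroids alone do not yield a perfect power condition (Corollary 2).

***Notations:*** The positive integers are denoted by $\mathbb N$, and $P_d=\{b^d: b\in\mathbb N,\ b\ge2\}$. For $\Gamma\subseteq\mathbb N$, $\langle\Gamma\rangle$ is the set of non-empty finite sums of elements of $\Gamma$. The $j$-th unit vector is $\epsilon_j$. In arguments of set functions we write $XY$ for $X\cup Y$ and omit the braces around single elements. Entropies are measured in nats.

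## II. Preliminaries

### A. Network Coding

A network $\mathcal N$ is a finite directed acyclic graph with edge set $\mathcal E$, in which parallel edges are allowed. It has $m\ge1$ messages. Each message enters a node along an *input edge*, and we use one name for the message and this edge. The set of input edges is $\mathcal S$. For a node $v$, the set $In(v)$ consists of the edges entering $v$. The set $Out(v)$ consists of the edges leaving $v$ and the messages that $v$ demands.

**Definition 1.** Let $\mathcal A$ be a finite alphabet with at least two symbols. A *solution* over $\mathcal A$ is a family of maps $\psi_e:\mathcal A^m\to\mathcal A$, $e\in\mathcal E$, with two properties. On the $i$-th input edge, $\psi_e(x)=x_i$. At every node $v$, each $\psi_e$ with $e\in Out(v)$ is a function of $(\psi_{e'})_{e'\in In(v)}$. The solution is *vector linear of dimension $k$* over $\mathbb F_q$ if $\mathcal A=\mathbb F_q^k$ and all the maps are $\mathbb F_q$-linear.

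Let $A(\mathcal N)$ be the set of alphabet sizes over which $\mathcal N$ has a solution. Let $K_q(\mathcal N)$ be the set of dimensions of its vector linear solutions over $\mathbb F_q$.

Several networks below are specified by listing messages, packets and receivers. Each message then enters a node of its own. A *packet computed from* some messages is an edge whose starting node is fed by the nodes of exactly those messages. It ends at a relay node with no other incoming edge. A receiver *gets* a packet or a message through an edge from the corresponding relay or message node.

### B. Discrete Polymatroids and the Spectrum of a Network

A *rank function* on a finite set $J$ is a monotone submodular map $\rho:2^J\to\mathbb R$ with $\rho(\emptyset)=0$. The integer-valued rank functions correspond to the *discrete polymatroids* [8]
$$\mathbb D=\Big\{u\in\mathbb Z_{\ge0}^J:\ \sum_{j\in X}u_j\le\rho(X)\text{ for all }X\subseteq J\Big\}.$$
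We put $\rho_{max}(\mathbb D)=\max_j\rho(j)$. Both $\mathbb D$ and $\rho$ are called *representable* over $\mathbb F_q$ if $\rho(X)=\dim\sum_{j\in X}V_j$ for some subspaces $V_j$ of an $\mathbb F_q$-vector space.

Write $\rho(X|Y)=\rho(XY)-\rho(Y)$. This is a rank function of $X$, and it does not increase when $Y$ grows. If $\rho$ is representable, then so is $\rho(\cdot|Y)$, by passing to a quotient space. We say that $Y$ *spans* $X$ if $\rho(X|Y)=0$. Spanning is transitive, and a set that spans two sets spans their union.

**Definition 2** ([7]). A network is *discrete polymatroidal* with respect to $\mathbb D$ if some map $f:\mathcal E\to J$ satisfies:

- (DN1) $f$ is injective on $\mathcal S$;
- (DN2) $\rho_{max}(\mathbb D)\sum_{j\in f(\mathcal S)}\epsilon_j\in\mathbb D$;
- (DN3) $f(In(v))$ spans $f(Out(v))$ for every node $v$.

By [7, Theorem 1], $k\in K_q(\mathcal N)$ if and only if this holds for some $\mathbb D$ that is representable over $\mathbb F_q$ and has $\rho_{max}(\mathbb D)=k$.

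**Definition 3.** The *spectrum* $K(\mathcal N)$ is the set of $k\in\mathbb N$ such that $\mathcal N$ is discrete polymatroidal with respect to some $\mathbb D$ with $\rho_{max}(\mathbb D)=k$. If the spectrum is non-empty, its greatest common divisor is the *period* of $\mathcal N$.

Thus $K_q(\mathcal N)\subseteq K(\mathcal N)$, and $\mathcal N$ is matroidal exactly when $1\in K(\mathcal N)$.

For real $k\ge0$, call a rank function $\rho$ on $\mathcal E$ *admissible at level $k$* if

- (R1) $\rho(e)\le k$ for every edge $e$;
- (R2) $\rho(\mathcal S)=mk$;
- (R3) $In(v)$ spans $Out(v)$ for every node $v$.

By subadditivity, (R1) and (R2) give $\rho(X)=k|X|$ for all $X\subseteq\mathcal S$.

**Lemma 1.** *A positive integer $k$ lies in $K(\mathcal N)$ if and only if some integer-valued rank function is admissible at level $k$. It lies in $K_q(\mathcal N)$ if and only if this function can be chosen representable over $\mathbb F_q$.*

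*Proof:* Given $\mathbb D$ and $f$, the map $X\mapsto\rho(f(X))$ is a rank function, because $f(X\cap Y)\subseteq f(X)\cap f(Y)$. It is admissible by (DN1)–(DN3), and it is representable if $\mathbb D$ is. Conversely, the discrete polymatroid of an admissible function satisfies Definition 2 with $f$ the identity. ∎

Adding rank functions shows that $K(\mathcal N)$ and $K_q(\mathcal N)$ are closed under addition. For a disjoint union $\mathcal N_1\sqcup\mathcal N_2$, restrictions and direct sums show that each of $K$, $K_q$ and $A$ is the intersection of the corresponding sets for $\mathcal N_1$ and $\mathcal N_2$.

**Lemma 2.** *In (a) and (b), let $\rho$ be admissible at level $k$.*

*(a) If $G_1,\dots,G_r$ are disjoint sets of messages and $G_i$ spans $X_i$, then $\rho(X_1\cdots X_r)=\sum_i\rho(X_i)$.*

*(b) Let $y$ be a message, $s$ an edge, and $C$ a set spanned by the messages other than $y$. If $C\cup\{s\}$ spans $y$, then $C\cup\{y\}$ spans $s$.*

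*(c) If $\sigma$ is an integer-valued rank function on $J$ and $\sigma(J)\ge t\in\mathbb N$, then $\sigma(B)\ge t$ for some $B\subseteq J$ with $|B|\le t$.*

*Proof:* (a) We have
$$\sum_i\rho(G_i)=\rho(G_1\cdots G_r)\le\rho(X_1\cdots X_r)+\sum_i\rho(G_i|X_i),$$
and $\rho(G_i|X_i)=\rho(G_i)-\rho(X_i)$. This gives one inequality, and subadditivity gives the other.

(b) By (a), $\rho(Csy)=\rho(Cs)\le\rho(C)+k=\rho(Cy)$.

(c) As long as $\sigma(B)<\sigma(J)$, adding a suitable element to $B$ raises its rank by at least one. ∎

**Example 1** ([3], [9]). For $r\in\mathbb N$, the network $\mathcal M_r$ has messages $x_{ij}$, $1\le i,j\le r$. For each $i$, a packet $w_i$ is computed from $x_{i1},\dots,x_{ir}$. For each tuple $(j_1,\dots,j_r)$, a receiver demands $x_{1j_1},\dots,x_{rj_r}$. It gets $w_1,\dots,w_r$ and $r-1$ packets of its own, computed from all the messages.

Let $\rho$ be admissible at level $k$, and put $t_{ij}=\rho(x_{ij}|w_i)$. Subadditivity and Lemma 2(a) give, respectively,
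$$\sum_jt_{ij}\ge(r-1)k,\qquad \sum_it_{ij_i}\le(r-1)k .$$
Averaging the second family over all tuples shows that all these inequalities are tight. Comparing tuples that differ in one place then gives $t_{ij}=(r-1)k/r$. So $r$ divides every element of the spectrum.

For every alphabet $\mathcal B$ there is a routing solution over $\mathcal B^r$. The packet $w_i$ carries the first components of $x_{i1},\dots,x_{ir}$, and a receiver's own packets carry its $r(r-1)$ missing components. Hence $K(\mathcal M_r)=K_q(\mathcal M_r)=r\mathbb N$ and $A(\mathcal M_r)\supseteq P_r$.

## III. Non-Linear Solvability of Networks and Discrete Polymatroids

Fix a solution over an alphabet $\mathcal A$ of size $a$, and put $N=a^m$. Let $g$ be the largest integer such that $a\in P_g$. For $X\subseteq\mathcal E$ and $x\in\mathcal A^m$, write $\psi_X=(\psi_e)_{e\in X}$ and
$$n_X(x)=\big|\{x'\in\mathcal A^m:\psi_X(x')=\psi_X(x)\}\big| .$$
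When the message tuple is uniformly distributed, the entropy of $\psi_X$ is
$$H(X)=\ln N-\frac1N\sum_x\ln n_X(x).\tag{1}$$
The function $H$ is admissible at level $\ln a$.

Rounding the values of a multiple of $H$ could violate the submodular inequalities that $H$ satisfies with equality. We round the logarithm in (1) instead. The first lemma shows that each inequality is either a multiplicative identity between counts or has a definite slack.

**Lemma 3.** *(a) For $X,Y,Z\subseteq\mathcal E$, either*
$$n_{XZ}(x)\,n_{YZ}(x)=n_{XYZ}(x)\,n_Z(x)\quad\text{for all }x,\tag{2}$$
*or $H(XZ)+H(YZ)-H(XYZ)-H(Z)\ge2N^{-4}$.*

*(b) For $e\in\mathcal E$, either $n_e(x)=a^{m-1}$ for all $x$, or $\ln a-H(e)\ge2N^{-2}$.*

*Proof:* We use Pinsker's inequality [15], which says that $D(P\|Q)\ge2(P(F)-Q(F))^2$ for every event $F$.

(a) Suppose that (2) fails at $x$, and put $n=n_Z(x)$. Condition on the event $\psi_Z=\psi_Z(x)$, which has probability $n/N$. Let $P$ be the conditional law of $(\psi_X,\psi_Y)$, and let $Q$ be the product of its two marginals. They give the point $(\psi_X(x),\psi_Y(x))$ the masses
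$$n_{XYZ}(x)/n\quad\text{and}\quad n_{XZ}(x)n_{YZ}(x)/n^2,$$
which differ by at least $n^{-2}$. The expression in the lemma is the conditional mutual information $I(\psi_X;\psi_Y|\psi_Z)$. It is therefore at least $(n/N)\cdot2n^{-4}\ge2N^{-4}$.

(b) The difference $\ln a-H(e)$ is the divergence of the law of $\psi_e$ from the uniform law on $\mathcal A$. Both laws take values in $N^{-1}\mathbb Z$. If they are different, some mass differs by at least $1/N$. ∎

The second lemma supplies integer substitutes for the logarithm. Each message tuple has its own substitute, which allows $k$ to move in steps of $g$.

**Lemma 4.** *Let $k$ be a positive multiple of $g$, and put $T=k/(N\ln a)$. There are maps $\lambda_x:\mathbb N\to\mathbb Z$, $x\in\mathcal A^m$, such that for all $n,n'\in\mathbb N$,*
$$\lambda_x(nn')=\lambda_x(n)+\lambda_x(n'),\qquad |\lambda_x(n)-T\ln n|\le2\log_2n,\qquad \sum_x\lambda_x(a)=k .$$

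*Proof:* Let $a=p_1^{e_1}\cdots p_r^{e_r}$ be the prime factorization, so that $g=\gcd(e_1,\dots,e_r)$. For each prime $p$ put $\tau_p=NT\ln p$. Then $\sum_ie_i\tau_{p_i}=k$. We first find integers $t_p$ with
$$\sum_ie_it_{p_i}=k,\qquad|t_p-\tau_p|\le N\ \text{ for every prime }p.\tag{3}$$

If $p\nmid a$, take $t_p=\lfloor\tau_p\rfloor$. Since $g\mid k$, the equation in (3) has an integer solution. For $i\ge2$, the equation is preserved when we add $e_1$ to $t_{p_i}$ and subtract $e_i$ from $t_{p_1}$, or do the opposite. So we may assume that $|t_{p_i}-\tau_{p_i}|\le e_1$ for all $i\ge2$. The equation then gives $|t_{p_1}-\tau_{p_1}|\le e_2+\dots+e_r$. Since $\sum_ie_i\le\log_2a\le N$, (3) holds.

Split each $t_p$ into $N$ integer summands $\lambda_x(p)$, each within $1$ of $t_p/N$. Then $|\lambda_x(p)-T\ln p|\le2$. Extend $\lambda_x$ to $\mathbb N$ by summing over prime factors with multiplicity. An integer $n$ has at most $\log_2n$ such factors, so all three properties hold. ∎

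**Theorem 1.** *Let a network $\mathcal N$ with $m$ messages be solvable over an alphabet of size $a$. Let $N=a^m$, and let $g$ be the largest integer such that $a$ is a perfect $g$-th power. Then $K(\mathcal N)$ contains every multiple $k$ of $g$ with*
$$k\ge6N^5(\ln N)^2 .$$
*In particular, it contains every multiple of $g$ that is at least $a^{7m}$.*

*Proof:* With the maps of Lemma 4, define the integer-valued function
$$\rho(X)=mk-\sum_x\lambda_x\big(n_X(x)\big).$$
We show that it is admissible at level $k$.

Since $n_\emptyset(x)=a^m$, we have $\rho(\emptyset)=0$. Since $n_{\mathcal S}(x)=1$, (R2) holds. At every node $n_{In(v)\cup Out(v)}=n_{In(v)}$, so (R3) holds.

For the remaining conditions, compare $\rho$ with $h=(k/\ln a)H$. By (1), $h(X)=mk-T\sum_x\ln n_X(x)$. Lemma 4 therefore gives
$$|\rho(X)-h(X)|\le E,\qquad\text{where }E=2N\log_2N.\tag{4}$$
By the hypothesis on $k$, and because $8/\ln2<12$,
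$$\frac{k}{\ln a}\cdot2N^{-4}\ge12N\ln N>4E.\tag{5}$$

For $X,Y,Z\subseteq\mathcal E$, consider
$$\begin{aligned}\Delta&=\rho(XZ)+\rho(YZ)-\rho(XYZ)-\rho(Z)\\&=\sum_x\Big[\lambda_x\big(n_{XYZ}(x)n_Z(x)\big)-\lambda_x\big(n_{XZ}(x)n_{YZ}(x)\big)\Big].\end{aligned}$$
If (2) holds, every summand vanishes. Otherwise the corresponding expression in $h$ exceeds $4E$, by Lemma 3(a) and (5), and then $\Delta>0$ by (4). So $\Delta\ge0$ in all cases. Taking $X=Y$ shows that $\rho$ is monotone. Taking $Z=X\cap Y$ shows that it is submodular.

It remains to check (R1). In the first case of Lemma 3(b), $\rho(e)=mk-(m-1)k=k$. In the second case $h(e)<k-4E$ by (5), and so $\rho(e)<k$ by (4).

Lemma 1 now gives $k\in K(\mathcal N)$. The last assertion follows from $6(\ln N)^2\le N^2$. ∎

**Corollary 1.** *If a network is solvable over an alphabet of size $a$, then its spectrum is non-empty and $a$ is a perfect $d$-th power, where $d$ is its period. In particular, for a prime $p$, a solution over $\mathbb F_p^k$, linear or not, can exist only if $d\mid k$.*

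*Proof:* By Theorem 1, the spectrum contains two consecutive multiples of $g$. Hence $d\mid g$. ∎

**Example 2.** Example 1 and Corollary 1 give $A(\mathcal M_r)=P_r$. The generalized M-network of [9] differs from $\mathcal M_r$ by restrictions on how a receiver's own packets are formed. The inequalities and the routing solution of Example 1 remain valid for it, so it too is solvable exactly over $P_r$. For $r=2$ this says that the M-network is solvable if and only if the alphabet size is a square.

The threshold in Theorem 1 does not depend on the number of edges. The next theorem shows that its exponential dependence on $m$ is necessary. The network uses an extra message as a mask in order to impose upper bounds on ranks, an idea also found in [16].

**Theorem 2.** *For all $a\ge2$ and $m\ge3$, there is a network $\mathcal N$ with $m$ messages that is solvable over an alphabet of size $a$ and satisfies, for every $q$,*
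$$K(\mathcal N)=K_q(\mathcal N)=\Big\{k\in\mathbb N:\ k\ge\frac{a^{m-2}-1}{m-2}\Big\}.$$

*Proof:* Put $r=m-1$ and $t=a^{r-1}-1$, so that the condition on $k$ reads $(r-1)k\ge t$. Let $J$ be a set of size $2a^r$ containing $\mathbb Z_a^r$. The messages are $x_1,\dots,x_r$ and $y$. The packets and receivers are as follows.

- For each $j\in J$, a packet $s_j$ is computed from all the messages.
- For each $B\subseteq J$ with $|B|\le t$, a set $C_B$ of $r-1$ packets is computed from $x_1,\dots,x_r$. For each $j\in B$, a receiver gets $C_B$ and $s_j$ and demands $y$.
- One more receiver gets $y$ and all the $s_j$, and demands $x_1,\dots,x_r$.

We first give a solution over $\mathbb Z_a$. Regard $x=(x_1,\dots,x_r)$ as an element of $J$. Let $s_j=y+1$ if $j=x$, and $s_j=y$ otherwise. The last receiver recovers $x$ as the only index with $s_j\ne y$. The packets $C_B$ have $t+1$ joint values. They can therefore name $x$ when $x\in B$, and report that $x\notin B$ otherwise. For every $j\in B$ this determines $s_j-y$, so $y$ can be decoded.

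Next let $\rho$ be integer-valued and admissible at level $k\in\mathbb N$, and put $\sigma(B)=\rho(\{s_j:j\in B\}\,|\,y)$. If $|B|\le t$, Lemma 2(b) shows that $C_B\cup\{y\}$ spans every $s_j$ with $j\in B$. Hence $\sigma(B)\le(r-1)k$. The last receiver forces $\sigma(J)\ge rk\ge(r-1)k+1$. By Lemma 2(c), some set $B$ with at most $(r-1)k+1$ elements has $\sigma(B)>(r-1)k$. This set has more than $t$ elements, so $(r-1)k\ge t$.

Finally let $(r-1)k\ge t$, and work over $\mathbb F_q^k$. Distribute the $rk$ components of $x$ among the indices $j\in J$, giving at most $u=\lceil rk/|J|\rceil\le k$ to each. Let $\ell_j(x)\in\mathbb F_q^k$ list the components given to $j$, padded with zeros, and put $s_j=y+\ell_j(x)$. Let $C_B$ carry the components given to the elements of $B$. There are at most $tu$ of them, and we check that they fit. If $u=1$, then $tu\le(r-1)k$ by assumption. If $u>1$, then $u\le2rk/|J|=rk/a^r$, and so $tu\le rk/a\le(r-1)k$. All receivers can decode, and hence $k\in K_q(\mathcal N)$. ∎

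**Example 3.** For $a=2$ and $m=4$, the spectrum in Theorem 2 is $\{2,3,4,\dots\}$. This network is solvable over the binary alphabet, yet it is not matroidal with respect to any matroid. For $m=3$, the spectrum is $\{a-1,a,a+1,\dots\}$. So three messages already allow the least value of $\rho_{max}$ to be arbitrary.

## IV. Construction of Networks with a Prescribed Spectrum

Apart from being closed under addition, the spectrum is now subject to two conditions. It contains every $K_q(\mathcal N)$, and its period $d$ satisfies $A(\mathcal N)\subseteq P_d$. This section shows that there are no others. The main tool is a network $\mathcal N_1\vee\mathcal N_2$, the *join*, which can be solved by solving either of two given networks.

**ALGORITHM 1**

*Step 1:* Take disjoint copies of $\mathcal N_1$ and $\mathcal N_2$. For each message $x$ of $\mathcal N_i$, let $x$ enter a new node. Its former input edge, now called $e_x$, starts at this node, and so does a new edge $h_x$. The edges of $\mathcal N_i$, including $e_x$, are the *links of class $i$*. The edge $h_x$ is a link of class $3-i$.

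*Step 2:* Let every link end at a relay node of its own. Connect the relay of an edge of $\mathcal N_i$ to the node where that edge used to end. Connect the relay of $h_x$ to every old node that demands $x$. Keep all the old demands. For each $x$, add a receiver that gets $e_x$ and $h_x$ and demands $x$.

*Step 3:* Add two messages $u_1,u_2$, entering two new nodes, and a packet $w$ computed from them. Connect both of these nodes to every node at which a link starts. For each link $b$ of class $i$, add a receiver that gets $w$ and $b$ and demands $u_i$.

The resulting graph is acyclic. The packet $w$ acts as a switch: whatever part of $u_i$ it omits has to be carried by every link of class $i$. Put $U=\{u_1,u_2\}$, and let $U_i$ consist of $U$ and the links $h_x$ for the messages $x$ of $\mathcal N_i$.

**Theorem 3.** *Let $\mathcal N=\mathcal N_1\vee\mathcal N_2$.*

*(a) Let $\rho$ be admissible for $\mathcal N$ at a real level $k$. Put $k_2=\rho(u_1|w)$ and $k_1=k-k_2$. Then $\rho(b|U)\le k_i$ for every link $b$ of class $i$. Moreover $\rho(\cdot|U_i)$, restricted to the edges of $\mathcal N_i$, is admissible for $\mathcal N_i$ at level $k_i$.*

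*(b) We have $A(\mathcal N)\supseteq A(\mathcal N_1)\cup A(\mathcal N_2)$, and*
$$K(\mathcal N)=\langle K(\mathcal N_1)\cup K(\mathcal N_2)\rangle,\qquad K_q(\mathcal N)=\langle K_q(\mathcal N_1)\cup K_q(\mathcal N_2)\rangle .$$

*Proof:* (a) Let $b$ be a link of class $i$. Since $U$ spans $w$ and $\{b,w\}$ spans $u_i$,
$$\rho(b|U)\le\rho(b|u_iw)=\rho(bw)-\rho(u_iw)\le k-\rho(u_i|w).$$
For $i=1$ the right side is $k_1$. For $i=2$ it is at most $k_2$, because
$$\rho(u_1|w)+\rho(u_2|w)\ge\rho(U|w)\ge k.$$
This proves the first claim, and also (R1) for $\rho(\cdot|U_i)$.

Let $X_i$ be the set of the $m_i$ messages of $\mathcal N_i$. Together with $U_i$, the links $e_x$ with $x\in X_i$ span $X_i$. Hence their rank given $U_i$ is at least
$$\rho(X_i|U_i)\ge\rho(X_i|U)-\sum_{x\in X_i}\rho(h_x|U)\ge m_ik-m_ik_{3-i}=m_ik_i .$$
Combined with (R1), this gives (R2).

Let $v$ be a node of $\mathcal N_i$. Its old incoming edges, together with $U_i$, span all the edges that enter $v$ in $\mathcal N$. They therefore span the links leaving $v$ and every message $x$ that $v$ demands. Since $U\cup\{x\}$ spans $e_x$, (R3) follows.

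(b) If $\rho$ is integer-valued or representable, then so is $\rho(\cdot|U_i)$. By (a), each element of $K(\mathcal N)$ is therefore a sum $k_1+k_2$ with $k_i\in K(\mathcal N_i)\cup\{0\}$. The same holds for $K_q$.

For the remaining inclusions, symmetry and closure under addition reduce the task to transferring solutions and rank functions from $\mathcal N_1$ to $\mathcal N$. Let $\mathcal E_1$ be the edge set of $\mathcal N_1$. Let $F$ consist of $u_1$, $u_2$ and the messages of $\mathcal N_2$. Define a map $f$ from the edges of $\mathcal N$ to $\mathcal E_1\cup F$ as follows.

- The elements of $\mathcal E_1\cup F$ are fixed, and a message $x$ of $\mathcal N_1$ goes to $e_x$.
- The packet $w$ goes to $u_1$, and every link of class $2$ goes to $u_2$.
- For a message $x$ of $\mathcal N_2$, the link $h_x$ goes to $x$.
- Every other edge leaves a node with a single incoming edge, and has the same image as that edge.

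At a node of $\mathcal N_1$, the set $f(In(v))$ contains the old set $In(v)$, and $f(Out(v))$ is the old set $Out(v)$. At every other node, $f(Out(v))\subseteq f(In(v))$.

A solution of $\mathcal N_1$ thus gives a solution of $\mathcal N$ in which each edge $e$ carries the symbol of $f(e)$. This preserves the alphabet and linearity. In the same way, if $\rho_1$ is admissible for $\mathcal N_1$ at level $k$, then
$$X\mapsto\rho_1\big(f(X)\cap\mathcal E_1\big)+k\,|f(X)\cap F|$$
is admissible for $\mathcal N$ at level $k$. ∎

**Example 4.** A non-empty set $\Gamma\subseteq\mathbb N$ that is closed under addition has finitely many generators $r_1,\dots,r_n$. Let $\mathcal M_\Gamma$ be the iterated join of $\mathcal M_{r_1},\dots,\mathcal M_{r_n}$. By Example 1 and Theorem 3, $K(\mathcal M_\Gamma)=K_q(\mathcal M_\Gamma)=\Gamma$ for every $q$.

Two more networks are needed. Joining with the first makes a network solvable over every alphabet without adding small values to its spectrum. Joining with the second adds every value to the spectrum without adding any solvable alphabet.

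**Lemma 5.** *For every $L\in\mathbb N$, there is a network $\mathcal Q_L$ that is solvable over every alphabet and whose spectrum contains no $k\le L$.*

*Proof:* Choose $c\ge2$ with $cL+1\le2^{c-1}$. Put $a_0=4^{4L}$ and $M=a_0^c$, so that $M\ge4Lc$. The network has $M$ messages and a set $W$ of $M-c$ packets. For each set $B$ of at most $cL$ messages, a receiver gets $W$ and $c-1$ packets of its own, and demands $B$. All packets are computed from all the messages.

Suppose that an integer-valued $\rho$ is admissible at a level $k$ with $1\le k\le L$. Then $\rho(\mathcal S|W)\ge ck$. By Lemma 2(c), $\rho(B|W)\ge ck$ for some set $B$ of at most $ck\le cL$ messages. But the receiver for $B$ forces $\rho(B|W)\le(c-1)k$, which is a contradiction.

To solve the network over $\mathbb Z_a$, it suffices to partition $\mathbb Z_a^M$ into at most $a^{M-c}$ cells, so that the projection of each cell on any set $B$ of at most $cL$ coordinates has at most $a^{c-1}$ elements. The packets $W$ then name the cell, and a receiver's own packets name the element of the projection.

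First let $a\le a_0$. We use syndromes, as in a Hamming code. Choose $z_1,\dots,z_M\in\mathbb Z_a^c$ so that every vector of $\mathbb Z_a^c$ occurs among them. The homomorphism $x\mapsto\sum_jx_jz_j$ is onto, so its kernel has $a^{M-c}$ elements. For each $x$ choose an index $j$ with $z_j$ equal to the image of $x$, and assign $x$ to the kernel element $x-\epsilon_j$. The cell of a kernel element $v$ lies in $\{v+\epsilon_1,\dots,v+\epsilon_M\}$. Its projection on $B$ has at most $|B|+1\le2^{c-1}\le a^{c-1}$ elements.

Now let $a>a_0$, and put $s=\lfloor a^{1/(2L)}\rfloor$. Cut the alphabet into
$$\lceil a/s\rceil\le2a/s\le4a^{1-1/(2L)}\le a^{1-1/(4L)}$$
parts of size at most $s$, and take products of parts as cells. There are at most $a^{M-M/(4L)}\le a^{M-c}$ cells. Each projection has at most $s^{cL}\le a^{c/2}\le a^{c-1}$ elements. ∎

The next lemma uses the Vámos matroid in the way introduced in [5]. It relies on the Zhang–Yeung inequality [17]: any four finite random variables satisfy
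$$2I(Z_3;Z_4)\le I(Z_1;Z_2)+I(Z_1;Z_3Z_4)+3I(Z_3;Z_4|Z_1)+I(Z_3;Z_4|Z_2).\tag{6}$$
By averaging, (6) remains true when every term is conditioned on a further variable.

**Lemma 6.** *There is a network $\mathcal V$ such that, for every network $\mathcal N_0$ and every $q$,*
$$K(\mathcal N_0\vee\mathcal V)=\mathbb N,\qquad K_q(\mathcal N_0\vee\mathcal V)=K_q(\mathcal N_0),\qquad A(\mathcal N_0\vee\mathcal V)=A(\mathcal N_0).$$

*Proof:* Let $r$ be the rank function of the Vámos matroid [18]. Its ground set $J$ is the union of four disjoint pairs $J_1,\dots,J_4$, and its rank is $4$. Its only dependent sets with at most four elements are the five sets $J_i\cup J_l$ with $i<l$ and $(i,l)\ne(1,2)$.

The network $\mathcal V$ has messages $x_1,\dots,x_4,y$, and for each $j\in J$ a packet $s_j$ computed from all of them. For each $B\subseteq J$, a set $C_B$ of $r(B)$ packets is computed from $x_1,\dots,x_4$. For each $j\in B$, a receiver gets $C_B$ and $s_j$ and demands $y$. For each basis $B$, a receiver gets $y$ and the $s_j$ with $j\in B$, and demands $x_1,\dots,x_4$.

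This network is matroidal. Add a coloop $y$ to the Vámos matroid. Then, for each $j$ in turn, add $s_j$ freely to the line through $j$ and $y$, which is a principal extension [18]. Any two of $j,y,s_j$ now span the third. Map $x_1,\dots,x_4$ to a basis of $J$, and map $C_B$ to a maximal independent subset of $B$. Map each connecting edge to the image of the message or packet that it forwards. Definition 2 holds, so $1\in K(\mathcal V)$. Theorem 3(b) gives the first equality.

Let $\rho$ be admissible for $\mathcal V$ at a real level $k$, and put $\sigma(B)=\rho(\{s_j:j\in B\}\,|\,y)$. Lemma 2(b) gives $\sigma(B)\le kr(B)$ for all $B$. For a basis $B$, the corresponding receiver gives $\sigma(B)\ge4k$. By subadditivity, $\sigma(B)=k|B|$ for every independent set $B$, and hence $\sigma=kr$.

Suppose that $\rho$ is an entropy function, possibly conditioned on some variable. Apply (6) to $Z_i=(s_j)_{j\in J_i}$, conditioned also on $y$. Each $Z_i$ has entropy $2k$. Each pair has entropy $3k$, except for $Z_1Z_2$, which has entropy $4k$, as does each triple. So (6) reads $2k\le k$, and therefore $k=0$.

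In particular $\mathcal V$ has no solution, and Theorem 3(b) gives the second equality.

For the third equality, Theorem 3(b) already gives $A(\mathcal N_0)\subseteq A(\mathcal N_0\vee\mathcal V)$. Conversely, take a solution of $\mathcal N_0\vee\mathcal V$ and apply Theorem 3(a) to its entropy function $H$. The function $H(\cdot|U_2)$ is admissible for $\mathcal V$ at level $k_2$, so $k_2=0$. For each message $x$ of $\mathcal N_0$, the link $h_x$ has class $2$, and so it is a function of $u_1,u_2$.

Now fix the values of all messages that do not belong to $\mathcal N_0$. The links $h_x$ just considered become constant. At each node of $\mathcal N_0$, the outgoing links and the demanded messages are then functions of the old incoming edges. Each $e_x$ carries a function of $x$, and replacing it by $x$ gives a solution of $\mathcal N_0$ over the same alphabet. ∎

**Theorem 4.** *Let $\mathcal N_0$ be a network, and let $\Gamma\subseteq\mathbb N$ be non-empty with greatest common divisor $d$. There is a network $\mathcal N$ with*
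$$K(\mathcal N)=\Gamma,\qquad A(\mathcal N)=A(\mathcal N_0),\qquad K_q(\mathcal N)=K_q(\mathcal N_0)\ \text{ for all }q$$
*if and only if $\Gamma$ is closed under addition, $K_q(\mathcal N_0)\subseteq\Gamma$ for all $q$, and $A(\mathcal N_0)\subseteq P_d$.*

*Proof:* The conditions are necessary by Section II and Corollary 1.

Assume that they hold. Since $\Gamma$ is closed under addition, it contains all multiples of $d$ larger than some $L\in\mathbb N$. Put
$$\mathcal N'=\mathcal M_d\sqcup(\mathcal M_\Gamma\vee\mathcal Q_L).$$
By Theorem 3, Example 4 and Lemma 5, the second component is solvable over every alphabet. Its sets $K$ and $K_q$ contain $\Gamma$ and are contained in $\Gamma\cup\{k:k>L\}$. By Examples 1 and 2, the first component has $K=K_q=d\mathbb N$ and $A=P_d$. Intersecting gives
$$K(\mathcal N')=K_q(\mathcal N')=\Gamma,\qquad A(\mathcal N')=P_d .$$

Now take $\mathcal N=\mathcal N'\sqcup(\mathcal N_0\vee\mathcal V)$. By Lemma 6, its spectrum is $\Gamma$. Its solvable alphabet sizes are $P_d\cap A(\mathcal N_0)=A(\mathcal N_0)$. Its vector linear dimensions over $\mathbb F_q$ are $\Gamma\cap K_q(\mathcal N_0)=K_q(\mathcal N_0)$. ∎

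The last result shows that the non-representable discrete polymatroids cannot be left out of Corollary 1.

**Corollary 2.** *Let $\Gamma'\subseteq\Gamma\subseteq\mathbb N$ be closed under addition, with $\Gamma$ non-empty and $d=\gcd\Gamma$. There is a network $\mathcal N$ with $K(\mathcal N)=\Gamma$, with $K_q(\mathcal N)=\Gamma'$ for every $q$, and with $A(\mathcal N)=P_d$.*

*Proof:* We first construct a network $\mathcal G$ that is solvable over every alphabet but has no vector linear solution.

The *linear capacity* of a network over a field is the supremum of $j/n$ over its linear solutions with messages of length $j$ and edge vectors of length $n$. We use the networks called $\mathcal N_2(2,1)$ and $\mathcal N_1(2)$ in [12]. By [12, Lemmas 4.6 and 4.7], the first has a scalar linear solution over $\mathbb F_2$, and has linear capacity at most $6/7$ over finite fields of odd characteristic. By [12, Lemmas 3.3 and 3.8], the second has a scalar linear solution over $\mathbb F_3$, and has linear capacity $5/6$ over finite fields of characteristic two.

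In both networks, replace each message by $13$ messages and each other edge by $15$ parallel edges. Let $\mathcal G$ be the disjoint union of the results. Since $13/15>6/7>5/6$, we have $K_q(\mathcal G)=\emptyset$ for all $q$.

To solve $\mathcal G$ over an alphabet $\mathcal A$ of size $a$, we change alphabets as in [19]. For $p\in\{2,3\}$ we have $p\le a^2$, so some $j$ satisfies $a^{13}\le p^j\le a^{15}$. In the component that is solvable over $\mathbb F_p$, embed $\mathcal A^{13}$ in $\mathbb F_p^j$, apply the scalar solution to each coordinate, and send each edge vector as an element of $\mathcal A^{15}$.

Put $\mathcal N_0=\mathcal M_d\sqcup(\mathcal M_{\Gamma'}\vee\mathcal G)$, with $\mathcal G$ in place of the join if $\Gamma'$ is empty. Then $A(\mathcal N_0)=P_d$ and $K_q(\mathcal N_0)=d\mathbb N\cap\Gamma'=\Gamma'$. Theorem 4 completes the proof. ∎

**Example 5.** Take $\Gamma'=2\mathbb N$ and $\Gamma=\mathbb N$. Over every finite field, the resulting network has the same vector linear dimensions as the M-network. It is solvable over every alphabet, whereas the M-network is solvable only over alphabets of square size.

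## V. Discussion

We have determined how the values of $\rho_{max}$ for which a network is discrete polymatroidal are related to its solvability by arbitrary codes. If $d$ is their greatest common divisor, every solvable alphabet size is a perfect $d$-th power, and the set of these values excludes no other size. The arguments rely on zero-error decoding and on a common alphabet for messages and edges.

One quantitative question remains open. For fixed $a$ and growing $m$, Theorems 1 and 2 place the worst-case least value of $\rho_{max}$, among networks with $m$ messages solvable over $a$ symbols, between $a^{(1-o(1))m}$ and $a^{(5+o(1))m}$. We have not determined the constant in the exponent.
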